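\documentclass{ieeetran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newenvironment{prf}{\smallbreak\noindent{\it Proof: }}{\hfill$\Box$\smallbreak}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cC}{\mathcal C}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dv}{\operatorname{div}}

\title{\LARGE \bf The Limits of Convex Identification of\\ Nonlinear Systems with Stable Limit Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex methods for nonlinear identification minimize a convex bound on simulation error over a convex set of stable models. We show that such a method can cover all systems with a globally attracting limit cycle and a given phase variable if and only if the state dimension is two. In dimension three or more there are arbitrarily large families of oscillators such that any convex formulation guaranteeing a unique stable cycle fails on noise-free data from all but two of them. This holds for every parametrization, stability certificate and error bound, and also for contracting systems with two or more states. Even when the cycle is known, the stable models that fit the data can form exponentially many connected components. Exact convex formulations do exist if one state may be added, or if the cycle and a local Lyapunov function are known and a null set of initial conditions is disregarded. Finally, the error of the best stable fit is computable for two states, while for seven or more states no algorithm, convex or not, can approximate it.
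\end{abstract}

\section{Introduction}

The stable linear systems do not form a convex set, but they become one when written in implicit form. A substantial line of work seeks the same device for nonlinear systems: a convex set of models that are all stable, together with a convex upper bound on their simulation error \cite{Megretski08,Tobenkin10,Tobenkin17}.

Manchester, Tobenkin and Wang \cite{MTW} brought this approach to systems with limit cycles. They found no way to convexify their transverse contraction condition, because it involves projections along the unknown vector field. They used projections along the measured velocities instead, so their program does not guarantee a limit cycle. This leaves a basic question. Is there a better parametrization, or a better certificate, that makes the search over \emph{all} stable oscillators convex?

This paper answers the question. For systems with $n$ states, one of which is a phase, we prove that:
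\begin{itemize}
\item for $n=2$ an exact convex formulation exists;
\item for $n\ge3$ none exists, and no finite collection of formulations suffices, even approximately and even if the only guarantee is uniqueness of the stable cycle;
\item for $n\ge 3$, knowing the cycle does not help, unless the guarantee is also weakened to almost all initial conditions;
\item one unmeasured state removes the obstruction;
\item for $n\ge7$, approximating the best stable fit is algorithmically impossible.
\end{itemize}
The main results are the negative ones, Theorems \ref{thm:main}, \ref{thm:components} and \ref{thm:undecidable}. The positive results show that their hypotheses are needed. Table \ref{tab} summarizes the classification.

\begin{table}[h]
\centering
\caption{Existence of an exact convex formulation}\label{tab}
\begin{tabular}{llcc}
\hline
Setting & Convergence from & $n=2$ & $n\ge3$\\
\hline
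cycle unknown & every state & yes & no (Thm.~\ref{thm:main})\\
cycle unknown & almost every state & yes & no (Thm.~\ref{thm:main})\\
cycle, local metric known & every state & yes & no (Thm.~\ref{thm:components})\\
cycle, local metric known & almost every state & yes & yes (Thm.~\ref{thm:density})\\
one added state & every state & yes & yes (Thm.~\ref{thm:clock})\\
\hline
\end{tabular}
\end{table}

\subsection{Convex Identification of Stable Systems}

The convex set in \cite{Tobenkin17} contains all stable linear systems and, for suitable basis functions, all systems that contract in a constant metric. Related sets of neural network models are given in \cite{Revay21}. These are inclusion results. To our knowledge, no limit was known on what an arbitrary convex set of stable nonlinear models can contain.

When the system is fixed, the search for a transverse contraction metric is convex \cite{MS14}, and a metric exists on the basin of any exponentially stable cycle \cite{Giesl18}. The search for a contracting volume density is also convex \cite{Furtat26}. The difficulty lies in finding the system and the certificate together. Recent methods for oscillators solve a nonconvex problem \cite{Hanke26}, or certify the return map of a trained network \cite{Li26}.

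Our positive results adapt known ideas: Dulac's criterion in the plane, Rantzer's density functions \cite{Rantzer01,Rantzer02}, and time-varying contraction metrics \cite{LS98}.

\subsection{Topology of Stable Systems}

Topological obstructions are familiar in feedback design. Local and global stabilizers cannot always be united continuously \cite{Prieur99}, and the stabilizing decentralized linear gains can have exponentially many components as the dimension grows \cite{Feng20}. On the other hand, the globally stable vector fields on $\R^n$ with a hyperbolic equilibrium form a weakly contractible space \cite{Kvalheim25}, which suggests no obstacle to convexity.

The obstacle found here comes from the data. If two models both fit a record, a convex objective forces every model between them to fit it too. We combine this observation with the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma and a degree argument. The undecidability result combines Wilson's observation that level sets of Lyapunov functions are homotopy spheres \cite{Wilson67} with Novikov's theorem that spheres cannot be recognized \cite{VKF74,Nabutovsky95}.

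\subsection{Paper outline}
Section \ref{sec:prob} defines convex formulations, and Section \ref{sec:plane} constructs one in the plane. Section \ref{sec:main} proves impossibility in higher dimensions. Sections \ref{sec:known} and \ref{sec:clock} treat a known cycle and an added state. Section \ref{sec:comp} concerns arbitrary algorithms, and Section \ref{sec:conc} concludes. The appendix states the results quoted from topology and proves one lemma.

\section{Problem Statement}\label{sec:prob}

\subsection{Model Class}

Let $d=n-1$, let $B$ be the closed unit ball of $\R^d$, and let $\T=\R/\mathbb Z$. The state is $x=(\theta,z)\in K=\T\times B$, and the phase $\theta$ increases along solutions. Such coordinates exist near every exponentially stable limit cycle \cite[Chap.~VI]{Hale80}. The speed of the phase does not affect the orbits and can be fitted separately. We therefore take $\theta$ as the independent variable and write
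\begin{equation}\label{eq:model}
\dot z=h(\theta,z).
\end{equation}
A dot denotes $d/d\theta$ and a prime denotes transposition.

\begin{defn}
A \emph{model} is a smooth map $h:K\to\R^d$. A \emph{cycle} is a solution of period one in the interior of $B$. It is \emph{stable} if its Floquet multipliers lie inside the unit circle. A model is an \emph{oscillator} if $z'h<0$ for $|z|=1$ and it has a stable cycle that attracts every solution.
\end{defn}

This is the behaviour certified by transverse contraction on $K$ \cite{MS14,Giesl18}. Write $\phi_s(\theta,z)$ for the value at phase $\theta+s$ of the solution through $(\theta,z)$, and $P=\phi_1(0,\cdot)$ for the return map. By compactness, an oscillator with cycle $\gamma$ satisfies
\begin{equation}\label{eq:uniform}
\begin{split}
|\phi_s(\theta,z)-\gamma(\theta+s)|&\le C\exp(-cs)\,|z-\gamma(\theta)|,\\
\|\partial_z\phi_s(\theta,z)\|&\le C\exp(-cs)
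\end{split}
\end{equation}
on $K$, for some $C,c>0$ and all $s\ge0$.

\subsection{Optimization Objective}

A \emph{record} is a $C^1$ curve $r:[0,T]\to B$. It is a \emph{record of $h$} if it solves \eqref{eq:model}. The orbital simulation error of a model on a record is
\[
\mathfrak E(h,r)=\int_0^T|z(\theta)-r(\theta)|^2\,d\theta ,
\]
where $z$ solves \eqref{eq:model} with $z(0)=r(0)$. This corresponds to the error in \cite{MTW}, with the time reparametrization that matches phases.

\begin{defn}\label{def:form}
A \emph{convex formulation} consists of:
\begin{enumerate}
\item a convex subset $\cC$ of a real vector space;
\item a model $h_\alpha$ for each $\alpha\in\cC$, which is continuous in the $C^1$ norm as $\alpha$ ranges over any triangle in $\cC$;
\item a cost $J(\alpha,r)\in[0,\infty]$, convex in $\alpha$, such that $J(\alpha,r)\ge\mathfrak E(h_\alpha,r)$ whenever the simulation stays in $B$.
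\end{enumerate}
It is \emph{exact} on an oscillator $h$ if some $\alpha$ has zero cost on all records of $h$. Its \emph{gap} on $h$ is
\[
\gap(h)=\inf_{\alpha\in\cC}\ \sup_r\ J(\alpha,r),
\]
where $r$ ranges over the records of $h$ with $T=2$.
\end{defn}

The definition abstracts the design requirements of \cite[Sec.~II]{Tobenkin17}. The parameter $\alpha$ may be infinite-dimensional and may include metrics, storage functions and multipliers. The model may depend on it nonlinearly. A positive gap means that the method cannot certify an arbitrarily good fit, even from noise-free data.

The main example is a convex set of implicit models $E\dot z=f$ with $E$ nonsingular. If $E_iv=f_i$ at some point for each $i$, then
\begin{equation}\label{eq:mix}
\Big(\sum_i\lambda_iE_i\Big)v=\sum_i\lambda_if_i
\end{equation}
there. So a convex combination keeps every velocity that its constituents share. The cost that is $0$ when $r$ solves the model and $\infty$ otherwise is therefore convex. With this cost, any such set is a convex formulation, exact on the oscillators it contains.

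\section{An Exact Convex Formulation in the Plane}\label{sec:plane}

Let $n=2$. Consider scalar implicit models
\begin{equation}\label{eq:ef}
\frac{d}{d\theta}e(\theta,z)=f(\theta,z),
\end{equation}
where $e$ and $f$ are smooth on $K$ and satisfy the linear inequalities
\begin{equation}\label{eq:planar}
\partial_ze>0,\quad \partial_zf\le-1,\quad z(f-\partial_\theta e)\big|_{z=\pm1}<0.
\end{equation}
The second inequality says that $\partial_ze$ is a Dulac function.

\begin{thm}\label{thm:plane}
The models \eqref{eq:ef}, \eqref{eq:planar} are exactly the oscillators. Each satisfies
\[
\mathfrak E(h,r)\le 2\int_0^T|\epsilon|\,d\theta,\qquad \epsilon=\frac{d}{d\theta}e(\theta,r)-f(\theta,r).
\]
Hence there is a convex formulation that contains only oscillators and is exact on all of them.
\end{thm}
\begin{prf}
The explicit model is $h=(f-\partial_\theta e)/\partial_ze$, which points inward at $z=\pm1$. Let $z$ be a solution and put $u=e(\theta,z)-e(\theta,r)$. Since $u$ has the sign of $z-r$, almost everywhere
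\[
\frac{d}{d\theta}|u|\le-|z-r|+|\epsilon| .
\]
Integrating and using $|z-r|\le2$ gives the bound, which is convex in $(e,f)$. If $r$ is a second solution, then $|u|$ decays at rate at least $1/\max\partial_ze$. So $P$ is a contraction in the coordinate $e(0,\cdot)$, and $h$ is an oscillator.

Conversely, let $h$ be an oscillator. By \eqref{eq:uniform} there is $S$ with $\partial_z\phi_S\le1/2$ on $K$. Put
\[
e=2\int_0^S\phi_s(\theta,z)\,ds,\qquad f=2\big(\phi_S(\theta,z)-z\big).
\]
Then \eqref{eq:ef} holds along solutions of $h$. Scalar flows have $\partial_z\phi_s>0$, and \eqref{eq:planar} follows.
\end{prf}

\begin{rem}\label{rem:poly}
After doubling $(e,f)$, all inequalities in \eqref{eq:planar} are strict. They survive $C^1$ approximation by polynomials in $z$, $\cos2\pi\theta$ and $\sin2\pi\theta$. So the gap of the polynomial version on any oscillator tends to zero as the degree grows.
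\end{rem}

\section{On the Existence of Convex Formulations in Higher Dimensions}\label{sec:main}

The next theorem assumes only that each model has exactly one stable cycle. Other attractors and unstable cycles are allowed. It therefore covers both global and almost global stability guarantees.

\begin{thm}\label{thm:main}
Let $n\ge3$ and $M\ge3$. There exist oscillators $h_1,\dots,h_M$ and a number $\varepsilon>0$ with the following property. For every convex formulation in which each model has exactly one stable cycle,
\[
\gap(h_i)\ge\varepsilon\quad\text{for all but at most two indices } i.
\]
In particular, for any finite collection of such formulations there is an oscillator on which all of them have positive gap.
\end{thm}

The idea is to make the systems agree along certain walls. The cycle of a convex combination cannot cross a wall shared by its constituents. For three systems, this forces the cycle to pass through a place where two walls meet, and there all three agree that no cycle exists.

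\begin{prf}
\emph{1) Walls.} Choose points $p_1,\dots,p_M$ in the open unit disc of the $(z_1,z_2)$-plane, no three collinear. For each triple of them, let $\beta_i(z)$ denote the barycentric coordinates of $(z_1,z_2)$ with respect to that triple. For each member $p_i$ of the triple, introduce the affine function
\[
\ell(z)=\beta_i(z)-\eta_i,\qquad 0<\eta_i<1/3 .
\]
The threshold $\eta_i$ may depend on the triple. Choose the thresholds so that the lines $\ell=0$ in the plane are distinct and avoid all the points $p_j$, no three are concurrent, and no two meet on the unit circle. Choosing them one at a time, only finitely many values are excluded at each step. No line is tangent to the circle, since each passes through the open disc.

Let $\mathcal L$ consist of all these functions together with $|z|^2-1$. We call their zero sets in $B$ \emph{walls}. A wall \emph{belongs to} $p_j$ if $\ell(p_j)<0$. Thus $\partial B$ belongs to every point, and the wall $\beta_i=\eta_i$ belongs to the other two members of its triple.

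At each point of $B$, the gradients of the functions in $\mathcal L$ that vanish there are linearly independent. A partition of unity therefore gives a smooth vector field $w$ on $B$ and a number $\delta>0$ such that
\begin{equation}\label{eq:w}
\nabla\ell'\,w<0\quad\text{on }\{|\ell|\le\delta\},\qquad \ell\in\mathcal L .
\end{equation}
Decrease $\delta$ so that $\delta<|\ell(p_j)|$ for all $\ell$ and $j$.

\emph{2) Oscillators.} Let $\psi$ be a smooth nondecreasing function whose derivative is positive at $0$ and vanishes outside $[-\delta,\delta]$. Define
\[
V_j(z)=|z-p_j|^2+A\sum_{\ell:\ \ell(p_j)<0}\psi(\ell(z)).
\]
Each $\ell$ is convex. So for $\ell$ in this sum and $|\ell(z)|\le\delta$ we have $\nabla\ell(z)'(p_j-z)\le\ell(p_j)-\ell(z)<0$. Hence, for every $A>0$,
\[
\nabla V_j'\,(p_j-z)\le-2|z-p_j|^2 .
\]
By \eqref{eq:w}, each term of the sum is nonincreasing along $w$, and strictly decreasing on its own wall. Fix $A$ so large that $\nabla V_j'w<0$ on all walls belonging to $p_j$.

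Let $\chi_j:B\to[0,1]$ be smooth, equal to one near those walls, and supported where $\nabla V_j'w<0$. Its support excludes $p_j$, since $\nabla V_j(p_j)=0$. Put
\[
v_j=\chi_jw+(1-\chi_j)(p_j-z).
\]
Then $\nabla V_j'v_j<0$ for $z\ne p_j$. Also $v_j=p_j-z$ near $p_j$, and $v_j$ points inward on $\partial B$. So $h_j=\tau v_j$ is an oscillator for every $\tau>0$, with cycle $z\equiv p_j$.

Fix $\tau$ so small that every record of $h_j$ of length two that starts on a wall belonging to $p_j$ stays where $\chi_j=1$. Such a record solves $\dot z=\tau w$. Thus systems that share a wall also share all records of length two starting on it.

\emph{3) The constant $\varepsilon$.} Let $r$ be the record of $h_j$ of length two starting at $a\in B$, and set
\[
\Delta_j(a)=\frac12\int_0^1|r(\theta+1)-r(\theta)|^2d\theta .
\]
This function is continuous and vanishes only at $p_j$. Let $O_j$ be an open ball about $p_j$ that meets no wall, and let
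\[
\varepsilon=\min_j\ \min_{B\setminus O_j}\Delta_j>0 .
\]
Suppose a model $h$ has a cycle $\zeta$ with $\zeta(0)=a$. Since
\[
\tfrac12|r(\theta+1)-r(\theta)|^2\le|r(\theta+1)-\zeta(\theta)|^2+|r(\theta)-\zeta(\theta)|^2,
\]
we obtain
\begin{equation}\label{eq:defect}
\Delta_j(a)\le\mathfrak E(h,r).
\end{equation}

\emph{4) Convex combinations.} Suppose three of the systems, say $h_1,h_2,h_3$, have gap less than $\varepsilon$. Choose $\alpha_i\in\cC$ with cost less than $\varepsilon$ on every record of $h_i$ of length two. For $\lambda$ in the standard triangle, let $a(\lambda)$ be the value at $\theta=0$ of the stable cycle of the model with parameter $\sum\lambda_i\alpha_i$. A stable cycle persists under $C^1$ perturbation, and each model has only one. So $a(\lambda)$ is continuous.

Convexity of $J$ and \eqref{eq:defect} give the following fact:
\begin{itemize}
\item[$(*)$] If the systems $h_i$ with $\lambda_i>0$ share the record starting at $a(\lambda)$, then $a(\lambda)\in O_i$ for those $i$. In particular, $a(\lambda)$ lies on no wall.
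\end{itemize}
Let $\beta_i,\eta_i$ refer to the triple $p_1,p_2,p_3$, and put $b_i(\lambda)=\beta_i(a(\lambda))$.

At the $j$th vertex, $(*)$ gives $a\in O_j$, so $b_i<\eta_i$ for $i\ne j$. On the edge $\lambda_i=0$, the two remaining systems share the wall $\beta_i=\eta_i$, so $(*)$ gives $b_i\ne\eta_i$. By continuity,
\begin{equation}\label{eq:edge}
b_i(\lambda)<\eta_i\quad\text{whenever }\lambda_i=0 .
\end{equation}
The wall $\beta_2=\eta_2$ belongs to $p_1$ and $p_3$, and the wall $\beta_3=\eta_3$ belongs to $p_1$ and $p_2$. All three systems share the records starting on their intersection. By $(*)$,
\begin{equation}\label{eq:miss}
b(\lambda)\ne q:=(1-\eta_2-\eta_3,\ \eta_2,\ \eta_3)\quad\text{for every }\lambda .
\end{equation}

\emph{5) Contradiction.} Consider the closed sets $F_i=\{\lambda:b_i(\lambda)\ge q_i\}$. The numbers $b_i-q_i$ sum to zero. Since $q_i\ge\eta_i$, those with $\lambda_i=0$ are negative by \eqref{eq:edge}. So each $\lambda$ lies in some $F_i$ with $\lambda_i>0$. By the KKM lemma (T1 in the appendix), some $\lambda$ lies in all three sets. At this point $b(\lambda)=q$, contradicting \eqref{eq:miss}.

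For the last assertion, given $m$ formulations, take $M=2m+1$.
\end{prf}

The number $\varepsilon$ does not depend on the formulation. Raising polynomial degrees or adding multipliers cannot reduce it. The proof needs $n\ge3$ because, for $n=2$, distinct walls are points and do not meet.

The implicit models of \cite{MTW} are written in time, and their phase need not be monotone. This extra freedom does not help.

\begin{cor}\label{cor:implicit}
Let $n\ge3$ and $M\ge3$. There are $M$ oscillators with the following property. Consider any convex set of smooth models $E(x)\,dx/dt=f(x)$ on $K$, with $E(x)$ nonsingular, each having exactly one exponentially stable periodic orbit in the interior of $K$. Then the set represents at most two of the vector fields $(1,h_j)$.
\end{cor}
\begin{prf}
All the fields $v_j$ equal $w$ for $|z|\ge r_0$, for some $r_0<1$. Let $\kappa:K\to[0,1]$ be smooth and vanish exactly on $\{\theta=0,\ |z|\le r_0\}$. Take $h_j=\tau\kappa v_j$. The function $V_j$ still decreases strictly over each revolution away from $p_j$, so $h_j$ is an oscillator. Records starting on common walls are still shared. In addition, all the $h_j$ now agree on the section $\theta=0$.

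Suppose three are represented. By \eqref{eq:mix}, their convex combinations cross the section only in the forward direction. The stable orbit varies continuously with $\lambda$, so it winds once around $\T$. It therefore meets the section in a single point $a(\lambda)$, which is continuous in $\lambda$. By \eqref{eq:mix}, a shared record starting at $a(\lambda)$ is part of this orbit, so it returns to $a(\lambda)$ after one revolution. This forces $a(\lambda)=p_i$ and proves $(*)$. The remainder of the proof is unchanged.
\end{prf}

\begin{rem}[Contracting systems]
The systems in Theorem \ref{thm:main} do not depend on $\theta$. For such models, the stable cycles are precisely the exponentially stable equilibria. The theorem therefore also rules out an exact convex formulation for the continuous-time contracting systems on $B\subset\R^d$, for every $d\ge2$. The complete convex parametrization of stable linear systems has no nonlinear counterpart in the same state variables.
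\end{rem}

\begin{rem}[Finite data]
Suppose $\cC\subset\R^m$ is compact and $J$ is lower semicontinuous in $\alpha$. If $\gap(h)\ge\varepsilon$, then Helly's theorem gives $m+1$ noise-free records of $h$ on which every $\alpha$ has total cost greater than $\varepsilon/2$.
\end{rem}

\section{Identification with a Known Limit Cycle}\label{sec:known}

Theorem \ref{thm:main} relies on uncertainty about the position of the cycle, which is often easy to measure. Suppose now that the cycle and a quadratic local Lyapunov function are known. We normalize them to $z=0$ and $|z|^2$:
\begin{equation}\label{eq:known}
h(\theta,0)=0,\qquad \partial_zh(\theta,0)+\partial_zh(\theta,0)'<0 .
\end{equation}

\subsection{Convergence from Every Initial Condition}

\begin{thm}\label{thm:components}
Let $n\ge3$. There are constants $c,C>0$ such that, for every sufficiently large $L$, there exist an integer $k\ge cL^{n-1}$, oscillators $h_\sigma$ indexed by $\sigma\in\{+,-\}^k$, a set $\mathcal R$ of records common to all of them, and $\varepsilon>0$, with these properties.
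\begin{enumerate}
\item Each $h_\sigma$ is $1$-Lipschitz and equals $-z/L$ near $z=0$. It is conjugate to $\dot z=-z/L$ by a $C$-bi-Lipschitz diffeomorphism of $B$.
\item Consider the oscillators with cycle $z=0$ whose simulations stay within $\varepsilon$ of every record in $\mathcal R$. In the $C^1$ topology, the $h_\sigma$ lie in $2^k$ different path components of this set.
\item A convex formulation containing only oscillators is exact on at most one $h_\sigma$, even if it is designed with knowledge of $\mathcal R$.
\end{enumerate}
For $n=3$, the set $\mathcal R$ consists of $2k$ records.
\end{thm}

Each system contains $k$ small bowls. The flow enters a bowl through one hemisphere and escapes through the other. The data do not reveal which is which, and the two cannot be exchanged without creating a second cycle.

\begin{prf}
Apply Lemma \ref{lem:box} to the field $-z$, in an open ball whose closure avoids $0$ and $\partial B$. This gives a diffeomorphism $\Phi_0$ of $B$ that transforms $-z$ into a field equal to a constant vector $b\ne0$ on a small cube $Q$.

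In $\R^d$, with coordinate $y$, let $H_\pm=\{|y|=1,\ \pm y_1\ge0\}$. By the lemma there are diffeomorphisms $\Phi_\pm$, supported in $|y|<2$, that transform the constant field $b$ into fields $v_\pm$ with
\[
v_\pm(y)=-y\quad\text{near }H_\pm .
\]
Fix $\tau>0$ so small that $\tau v_\pm$ is $1$-Lipschitz and that solutions of $\dot y=\tau v_\pm(y)$ starting on $H_\pm$ equal $\exp(-\tau\theta)y(0)$ for $0\le\theta\le1$.

Put $s=1/(\tau L)$. For large $L$, the cube $Q$ contains $k\ge cL^d$ disjoint balls of radius $2s$, with centres $z_j$. Let $\Phi_\sigma$ act on the $j$th ball as $\Phi_{\sigma_j}$ in the coordinate $y=(z-z_j)/s$, and as the identity elsewhere. Let $h_\sigma$ be the image of $-z/L$ under $\Phi_\sigma\circ\Phi_0$. On the $j$th ball it reads $\dot y=\tau v_{\sigma_j}(y)$. The rescaling preserves Lipschitz constants, so property 1) holds for large $L$.

Let $\mathcal R$ consist of the records of length one that start on the equator $H_+\cap H_-$ of one of the balls. They do not depend on $\sigma$. For $d=2$, each equator consists of two points. Take $\varepsilon<s(1-\exp(-\tau))$.

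Suppose that a path in the set described in 2), with parameter $\lambda\in[0,1]$, joins two of the systems. Choose a ball in which they differ, with sign $-$ at $\lambda=0$ and sign $+$ at $\lambda=1$. In the coordinate $y$, let $\Psi(y,\lambda)=P_\lambda(y)-y$, where $P_\lambda$ is the return map. Then $y'\Psi(y,\lambda)<0$ on
\[
\Gamma=(H_-\times\{0\})\cup\big((H_+\cap H_-)\times[0,1]\big)\cup(H_+\times\{1\}).
\]
The set $\Gamma$ is a $(d-1)$-sphere, and $(y,\lambda)\mapsto -y$ maps it to the unit sphere with degree $\pm1$. On $\Gamma$, the straight homotopy from $\Psi$ to this map avoids zero. So $\Psi$ must vanish somewhere on the convex set $\{|y|\le1\}\times[0,1]$. The corresponding model has a cycle other than $z=0$, and is not an oscillator. This proves 2).

Finally, suppose that a formulation is exact on two of the $h_\sigma$. On the segment joining the two parameters, the cost vanishes on $\mathcal R$ and on the record $r\equiv0$. At its ends, the return maps are those of the two systems. The preceding argument used nothing more, so 3) follows.
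\end{prf}

All these systems contract in flat, uniformly conditioned metrics. Even so, the number of convex programs needed to cover them is exponential in $L^{n-1}$, where $L$ bounds the ratio of the Lipschitz constant to the convergence rate.

\begin{rem}
A phase variable is needed even in the plane. Apply Lemma \ref{lem:box} in the full state space to obtain two conjugate copies of one oscillator, equal to $-y$ on $H_+$ and on $H_-$ respectively. By \eqref{eq:mix} and the same degree argument, applied to the velocity, any segment of implicit models joining them contains a model with an equilibrium.
\end{rem}

\subsection{Convergence from Almost Every Initial Condition}

The second cycle in the last proof need not attract anything. If unstable cycles are tolerated, the density method of \cite{Rantzer01,Rantzer02} applies. Consider models $\rho\dot z=g$, with smooth scalar $\rho$ and smooth $g$, subject to the convex constraints
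\begin{equation}\label{eq:density}
\begin{gathered}
\rho\ge1,\qquad z'g<0\ \text{ for }|z|=1,\\
g(\theta,0)=0,\qquad\partial_zg(\theta,0)+\partial_zg(\theta,0)'<0,\\
|z|^4(\partial_\theta\rho+\dv_z g)>2z'g\ \text{ for }z\ne0 .
\end{gathered}
\end{equation}

\begin{thm}\label{thm:density}
For every $n\ge2$, each model satisfying \eqref{eq:density} has the stable cycle $z=0$, which attracts almost every initial condition. Every oscillator satisfying \eqref{eq:known} is such a model.
\end{thm}
\begin{prf}
The field $h=g/\rho$ satisfies \eqref{eq:known}, so the cycle is stable. Put $\mu=\rho\exp(|z|^{-2})$. The last constraint says that $\partial_\theta\mu+\dv_z(\mu h)>0$ for $z\ne0$. The set $N\subset B$ of initial conditions that are not attracted is compact, excludes $0$, and satisfies $P(N)\subset N$. If it had positive measure, Liouville's formula would give
\[
\int_{P(N)}\mu(0,z)\,dz>\int_N\mu(0,z)\,dz,
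\]
which is impossible.

Conversely, let $h$ be an oscillator satisfying \eqref{eq:known}. By \eqref{eq:uniform}, for large $S$ the function $V=\int_0^S|\phi_s|^2ds$ satisfies $\dot V\le-|z|^2/2$. Take $\rho=\exp(k(\max V-V))$ and $g=\rho h$. The last constraint holds if
\[
k|z|^2/2+\dv_z h>2z'h/|z|^4 .
\]
By \eqref{eq:known}, the right side tends to $-\infty$ as $z\to0$. So the inequality holds near $z=0$ for all $k\ge0$, and elsewhere for large $k$. The other constraints are immediate.
\end{prf}

This formulation is exact with the cost described after \eqref{eq:mix}. The convex residual $|\rho\dot r-g|$ also bounds the equation error. We do not claim a finite convex bound on simulation error for this set.

\section{An Exact Formulation with One Added State}\label{sec:clock}

So far, the model has had the same state as the data. Now add a scalar $\xi\in[0,1]$, let $z$ range over $\R^d$, and consider
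\begin{equation}\label{eq:clock}
E(\theta,\xi)\dot z=f(\theta,z,\xi),\qquad\dot\xi=-\xi .
\end{equation}
Simulations start from $\xi(0)=1$. With $F=\partial_zf$, impose the linear matrix inequalities
\begin{equation}\label{eq:lmi}
E=E'>0,\qquad\partial_\theta E-\xi\partial_\xi E+F+F'\le-2I .
\end{equation}

\begin{thm}\label{thm:clock}
For every $n\ge2$, each smooth model \eqref{eq:clock}, \eqref{eq:lmi} has a stable cycle attracting all solutions. Its simulation error is at most $\int_0^T|\epsilon|^2d\theta$, where $\epsilon=E\dot r-f(\theta,r,\xi)$. For every oscillator there is such a model with $\epsilon\equiv0$ on all of its records.
\end{thm}
\begin{prf}
Let $\Delta=z-r$. Integrating $F$ along the segment from $r$ to $z$ gives
\[
\frac{d}{d\theta}(\Delta'E\Delta)\le-2|\Delta|^2-2\Delta'\epsilon\le-|\Delta|^2+|\epsilon|^2 .
\]
This proves the bound, and holds for any $C^1$ curve $r$ in $\R^d$. Taking $r=0$ shows that solutions are bounded. On $\xi=0$ the return map is a contraction, so there is a stable cycle. Taking this cycle as $r$ gives $\epsilon=O(\xi)$, so every solution converges to it.

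Now let $h$ be an oscillator with cycle $\gamma$. Extend it smoothly to $z\in\R^d$ with bounded derivative, and put $A=\partial_zh(\theta,\gamma)$. There is a smooth periodic $Q(\theta)>0$ with $\dot Q+QA+A'Q\le-3I$. Multiply the remainder $h-\dot\gamma-A(z-\gamma)$ by a cutoff at radius $\delta$ about $\gamma$. The product has $z$-derivative $O(\delta)$. Adding back the affine part, for small $\delta$ we obtain a field $h_\infty$ that equals $h$ near $\gamma$ and satisfies
\[
\dot Q+Q\,\partial_zh_\infty+(\partial_zh_\infty)'Q\le-2I\quad\text{everywhere}.
\]
By \eqref{eq:uniform} there is $S$ such that $h=h_\infty$ along every record of $h$ for $\theta\ge S$.

Let $\xi_0=\exp(-S)$. Let $\chi(\xi)$ be smooth, equal to $1$ for $\xi\ge\xi_0$ and to $0$ for $\xi\le\xi_0/2$. Put
\[
H=\chi h+(1-\chi)h_\infty,\quad E=\exp(k\xi)Q,\quad f=EH .
\]
Then $\epsilon\equiv0$ on all records of $h$. The left side of the second inequality in \eqref{eq:lmi} is
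\[
\exp(k\xi)\big[\dot Q+Q\,\partial_zH+(\partial_zH)'Q-k\xi Q\big].
\]
This is at most $-2I$ for $\xi\le\xi_0/2$ and any $k\ge0$. For large $k$, the same holds for $\xi\ge\xi_0/2$.
\end{prf}

Thus the least number of added states needed for an exact formulation is zero for $n=2$ and one for $n\ge3$. The added state is a clock that measures the age of the experiment. The model reproduces all trajectories of the oscillator, but it is no longer a vector field on the measured states.

\section{On the Computability of the Best Stable Fit}\label{sec:comp}

An algorithm could adapt its model set to the data, or give up convexity. To cover all such methods, suppose that an entire vector field $h_0$ has been measured, and consider
\[
D(h_0)=\inf\Big\{\max_K|h-h_0|\ :\ h\text{ is an oscillator}\Big\}.
\]
This is the worst-case equation error of the best stable fit. As in \cite{MTW}, the measured system need not belong to the model class. We take $h_0$ to point inward on $\partial B$ and to be polynomial in $z$, $\cos2\pi\theta$ and $\sin2\pi\theta$, with rational coefficients.

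\begin{thm}\label{thm:computable}
For $n=2$, an algorithm computes $D(h_0)$ to any prescribed accuracy.
\end{thm}
\begin{prf}
Extend $h_0$ to $\pm z\ge1$ as $h_0(\theta,\pm1)-(z\mp1)$, and fix $\varepsilon>0$. Let $\gamma_+$ be the lowest periodic solution of $h_0+\varepsilon$, and $\gamma_-$ the highest periodic solution of $h_0-\varepsilon$. Then $\gamma_+>-1$ and $\gamma_-<1$. Under the respective fields, $\gamma_+$ attracts all solutions below it and $\gamma_-$ attracts all solutions above it. The periodic function $\gamma_+-\gamma_-$ has derivative $2\varepsilon$ at any zero, so it has no zeros.

Suppose $\gamma_-<\gamma_+$. The band between them is invariant under $h_0$, and so contains a cycle $\gamma$ of $h_0$ in its interior. Let $\psi$ be smooth and odd, with $|\psi|\le1$ and $\psi(s)\ge\min(s,1)$ for $s\ge0$. Put
\[
h=h_0-\varepsilon\,\psi\big((z-\gamma)/\delta\big).
\]
For small $\delta$, the distance $|z-\gamma|$ decays exponentially in the tube $|z-\gamma|\le\delta$. Above the tube $h=h_0-\varepsilon$, and below it $h=h_0+\varepsilon$, so every solution enters the tube. Hence $h$ is an oscillator and $D(h_0)\le\varepsilon$.

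Now let $0\le\eta<D(h_0)$ and choose $\varepsilon$ strictly between them. We must have $\gamma_+<\gamma_-$. So there are periodic curves $-1<\zeta_1<\zeta_2<1$ with
\begin{equation}\label{eq:lower}
\dot\zeta_1>h_0(\theta,\zeta_1)+\eta,\qquad\dot\zeta_2<h_0(\theta,\zeta_2)-\eta .
\end{equation}
Conversely, any such curves prove that $D(h_0)\ge\eta$. Indeed, an inward field within $\eta$ of $h_0$ has the disjoint invariant sets $\{z\le\zeta_1\}$ and $\{z\ge\zeta_2\}$.

If $\eta>D(h_0)$, Theorem \ref{thm:plane} and Remark \ref{rem:poly} give $(e,f)$ satisfying \eqref{eq:planar} strictly, together with
\begin{equation}\label{eq:upper}
|f-\partial_\theta e-h_0\,\partial_ze|<\eta\,\partial_ze .
\end{equation}
Conversely, any such pair proves that $D(h_0)<\eta$.

The inequalities in both certificates are strict. So the certificates can be taken polynomial with rational coefficients, and verified by interval arithmetic. Enumerating them for rational $\eta$ gives upper and lower bounds that converge to $D(h_0)$.
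\end{prf}

For fixed $\eta$, the search in \eqref{eq:upper} is convex. In high dimension no method can replace it.

\begin{thm}\label{thm:undecidable}
Let $n\ge7$ and $0<\varepsilon<1$. No algorithm distinguishes the fields $h_0$ with $D(h_0)<\varepsilon$ from those with $D(h_0)\ge1$, even when $h_0$ does not depend on $\theta$.
\end{thm}
\begin{prf}
We may take $\varepsilon$ rational. We reduce from sphere recognition (T4 in the appendix). Let $\Sigma=\{q=0\}$ be a nonempty compact nonsingular hypersurface in $\R^d$, $d\ge6$.

Using the decision procedure for real closed fields, rescale so that $\Sigma$ lies in the interior of $B$, and choose the sign of $q$ so that $q>0$ on $\partial B$. Find a rational $\delta>0$ such that $N=\{z\in B:|q|\le\delta\}$ contains no critical point of $q$ and does not meet $\partial B$. Define the continuous semialgebraic field
\[
w=-2\Big(1-\frac{|q|}{\delta}\Big)\frac{\nabla q}{|\nabla q|}\ \text{ on }N,\qquad w=0\ \text{ on }B\setminus N .
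\]
By enumeration, find an inward rational polynomial field $h_0(z)$ with $|h_0-w|<\varepsilon/2$ on $B$. One exists, since $w-\varepsilon z/4$ can be approximated by polynomials. We prove two claims.

\emph{1) If $D(h_0)<1$, then $\Sigma$ is diffeomorphic to $S^{d-1}$.} There is an oscillator $h$ with $|h-w|<2$, and so $\nabla q'h<0$ on $\T\times\Sigma$. The set $\{q\le0\}$ is therefore forward invariant, and the cycle lies in $\{q<0\}$. Each solution starting on $\T\times\partial B$ crosses $\T\times\Sigma$ exactly once, and does so transversally.

By \eqref{eq:uniform}, a point of $\T\times\Sigma$ cannot be the end of arbitrarily long solutions in $K$. Its backward solution therefore reaches $\partial B$. Thus the flow defines a homeomorphism
\[
\T\times S^{d-1}\longrightarrow\T\times\Sigma .
\]
Comparing fundamental groups shows that $\Sigma$ is simply connected. Comparing universal covers then shows that it is a homotopy sphere. By T3, it bounds a smooth disc, which proves the claim.

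\emph{2) If $\Sigma$ is diffeomorphic to $S^{d-1}$, then $D(h_0)<\varepsilon$.} By T3, the set $W=\{z\in B:q\le\delta\}$ is a smooth disc. The gradient lines of $q$ make $N$ a collar of its boundary. By uniqueness of collars, there is a diffeomorphism from $\{|z|\le1/2\}$ onto $W$ under which these lines correspond to radial segments. After a reflection if necessary, T2 extends it to a diffeomorphism of $B$ that is the identity near $\partial B$.

Let $v$ be the image of $-z$ under this map. It is an oscillator, and on $N$ it is a positive multiple of $-\nabla q$. So $w=mv$ for a continuous function $m\ge0$. Choose a smooth $\hat m>0$ with $|\hat mv-w|<\varepsilon/2$. The field $\hat mv$ has the same orbits in $B$ as $v$ and an exponentially stable equilibrium. It is therefore an oscillator within $\varepsilon$ of $h_0$.

By the two claims, an algorithm making the stated distinction would recognize the sphere.
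\end{prf}

It follows that, for any constant $A\ge1$, no algorithm always returns a polynomial oscillator with error at most $A\,D(h_0)+1/2$. Taking $\varepsilon=1/(4A)$ and evaluating the error of its output would separate the two cases.

\section{Conclusions}\label{sec:conc}

In the measured state variables, the search over all stable oscillators can be made convex when there are two states, and only then. From three states onward, which includes the neuron models of \cite{MTW}, the difficulty is independent of the choice of metric or relaxation. Any convex method must omit some oscillators, give up a guarantee valid on its whole model set, use prior knowledge of the dynamics, or add a state.

These are worst-case results. They do not prevent a convex set built around a good preliminary fit from containing the true system. The complexity of the best stable fit for $3\le n\le6$ remains open, as does the description of the maximal families of oscillators that a single convex formulation can contain.

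\appendix

\subsection{Results from Topology}

\emph{T1 (KKM lemma \cite{KKM29}).} Let $F_1,F_2,F_3$ be closed subsets of the standard triangle. If every $\lambda$ lies in some $F_i$ with $\lambda_i>0$, then the three sets have a common point.

\emph{T2 (Disc theorem \cite[Chap.~8]{Hirsch76}).} Let $G_0,G_1$ be smooth embeddings of a closed $d$-disc in a connected open set $O\subset\R^d$, with the same orientation. Then $\Phi\circ G_0=G_1$ for some diffeomorphism $\Phi$ with compact support in $O$. The same chapter covers uniqueness of collars.

\emph{T3 (Smale; see \cite[\S9]{Milnor65}).} A compact contractible smooth manifold of dimension $d\ge6$ with simply connected boundary is diffeomorphic to a disc. In particular, a homotopy $(d-1)$-sphere smoothly embedded in $\R^d$ bounds a disc. Indeed, the region it bounds is simply connected by van Kampen's theorem and acyclic by Alexander duality.

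\emph{T4 (Novikov \cite[\S10]{VKF74}, in the algebraic form of \cite{Nabutovsky95}).} Fix $d\ge6$. Let $q$ range over the polynomials on $\R^d$ with real algebraic coefficients whose zero set is a compact hypersurface on which $\nabla q\ne0$. No algorithm decides whether this hypersurface is diffeomorphic to $S^{d-1}$.

\subsection{A Technical Lemma}

\begin{lem}\label{lem:box}
Let $d\ge2$, and let $v$ be a smooth nonvanishing vector field on a connected open set $O\subset\R^d$. Let $H\subset O$ be a smoothly embedded closed $(d-1)$-disc, and let $w$ be a smooth field near $H$ that is transverse to it. Then some diffeomorphism with compact support in $O$ transforms $v$ into a field equal to $w$ near $H$.
\end{lem}
\begin{prf}
Parametrize $H$ by a map $\iota_1$ on the closed unit ball $U\subset\R^{d-1}$. Let $\iota_0$ parametrize a small disc in $O$ transverse to $v$. Extend both maps slightly beyond $U$. Let $G_0(y,t)$ be the time-$t$ flow of $v$ from $\iota_0(y)$, and $G_1(y,t)$ the time-$t$ flow of $w$ from $\iota_1(y)$.

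Both maps embed a sufficiently thin closed ellipsoid that contains $U\times\{0\}$ in its interior. Since $d\ge2$, we can reflect one coordinate of $y$ in $\iota_0$ to make their orientations agree. By T2, $\Phi\circ G_0=G_1$ for a diffeomorphism $\Phi$ with compact support in $O$. Differentiating in $t$ shows that $\Phi$ transforms $v$ into $w$ near $H$.
\end{prf}

\begin{thebibliography}{99}
\bibitem{Megretski08} A. Megretski, ``Convex optimization in robust identification of nonlinear feedback,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2008.
\bibitem{Tobenkin10} M. M. Tobenkin, I. R. Manchester, J. Wang, A. Megretski, and R. Tedrake, ``Convex optimization in identification of stable non-linear state space models,'' arXiv:1009.1670, 2010.
\bibitem{Tobenkin17} M. M. Tobenkin, I. R. Manchester, and A. Megretski, ``Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling,'' arXiv:1701.06652, 2017.
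\bibitem{MTW} I. R. Manchester, M. M. Tobenkin, and J. Wang, ``Identification of nonlinear systems with stable limit cycles via convex optimization,'' arXiv:1103.5431, 2011.
\bibitem{Revay21} M. Revay, R. Wang, and I. R. Manchester, ``Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness,'' arXiv:2104.05942, 2021.
\bibitem{MS14} I. R. Manchester and J.-J. E. Slotine, ``Transverse contraction criteria for existence, stability, and robustness of a limit cycle,'' arXiv:1209.4433, 2012.
\bibitem{Giesl18} P. Giesl, ``Converse theorem on a contraction metric for a periodic orbit,'' arXiv:1808.02689, 2018.
\bibitem{Furtat26} I. B. Furtat, ``Convex density design for regional phase-volume contraction of nonlinear systems,'' arXiv:2610.06066, 2026.
\bibitem{Hanke26} N. Hanke, Z. Liu, and O. Stursberg, ``Synthesis of limit cycles and reference tracking via switching affine systems,'' arXiv:2605.06181, 2026.
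\bibitem{Li26} Z. Li and N. M. Matzakos, ``Long-time trajectory approximation via SA-NODEs: Model predictive and Floquet strategies,'' arXiv:2608.10738, 2026.
\bibitem{Rantzer01} A. Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Systems \& Control Letters}, vol. 42, 2001.
\bibitem{Rantzer02} A. Rantzer, ``A converse theorem for density functions,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2002.
\bibitem{LS98} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol. 34, 1998.
\bibitem{Prieur99} C. Prieur and L. Praly, ``Uniting local and global controllers,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1999.
\bibitem{Feng20} H. Feng and J. Lavaei, ``Connectivity properties of the set of stabilizing static decentralized controllers,'' \emph{SIAM J. Control Optim.}, vol. 58, 2020.
\bibitem{Kvalheim25} M. D. Kvalheim, ``Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions,'' arXiv:2503.10828, 2025.
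\bibitem{Wilson67} F. W. Wilson, ``The structure of the level surfaces of a Lyapunov function,'' \emph{J. Differential Equations}, vol. 3, 1967.
\bibitem{VKF74} I. A. Volodin, V. E. Kuznetsov, and A. T. Fomenko, ``The problem of discriminating algorithmically the standard three-dimensional sphere,'' \emph{Russian Math. Surveys}, vol. 29, no. 5, 1974.
\bibitem{Nabutovsky95} A. Nabutovsky, ``Einstein structures: Existence versus uniqueness,'' \emph{Geom. Funct. Anal.}, vol. 5, 1995.
\bibitem{Hale80} J. K. Hale, \emph{Ordinary Differential Equations}. Krieger, 1980.
\bibitem{KKM29} B. Knaster, C. Kuratowski, and S. Mazurkiewicz, ``Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe,'' \emph{Fund. Math.}, vol. 14, 1929.
\bibitem{Hirsch76} M. W. Hirsch, \emph{Differential Topology}. Springer, 1976.
\bibitem{Milnor65} J. Milnor, \emph{Lectures on the h-Cobordism Theorem}. Princeton University Press, 1965.
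\end{thebibliography}

\end{document}
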